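# A Short Proof of Model Selection Consistency for Tree-Guided Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates of a regression are the leaves of a tree, one would like to learn which subtrees affect the response only through their sums. Manage, Wang and Wells proposed KR-TEXAS, a penalized leave-one-out Nadaraya–Watson estimator, and showed that it selects a target set of tree nodes with probability tending to one. Their proof rests on a uniform concentration bound for the leave-one-out loss. We give a short, self-contained proof that needs no such bound. The leave-one-out loss dominates the in-sample loss, and the in-sample fit is nearly constant on each of $o(n)$ fixed cubes. These two deterministic facts reduce uniformity over bandwidths to one variance calculation. The argument also removes the density-type assumption on the covariates.

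## 1 Introduction

Covariates such as microbial abundances often come with a tree, and each internal node of the tree defines a coarser variable, the sum of the leaves below it. A regression model must then specify both which covariates matter and how finely they need to be resolved. For nonparametric regression, Manage, Wang and Wells [MWW26] make both choices by giving each node an inverse bandwidth and penalizing these parameters with adaptive weights. Their main theorem states that the resulting estimator, KR-TEXAS, is model selection consistent.

The difficult part is to show that no relevant node is missed. This requires a lower bound on the leave-one-out loss of an incomplete model, valid for all bandwidths in a growing set. The loss is an average of dependent terms, each involving a ratio of kernel sums.

In [MWW26, Appendix B], Bernstein's inequality is applied to all $2n$ numerators and denominators, under an assumed lower bound on the kernel mass. A Taylor expansion transfers these estimates to the loss. An $\varepsilon$-net and a union bound make them uniform in the bandwidths. Finally, consistency of the Nadaraya–Watson estimator along a shrinking bandwidth sequence supplies a competitor with small loss.

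### 1.1 Contribution

We prove the same theorem without any of these steps. In their place we make three observations.

1. Putting the omitted observation back can only decrease the loss. A lower bound on the in-sample loss therefore suffices.
2. For every data set and all admissible bandwidths, the in-sample fit is nearly constant on each cube of a fixed partition into $o(n)$ cubes. Its correlation with the noise is thus controlled by the noise totals in the cubes, which do not involve the bandwidths.
3. The competitor can have a bandwidth that does not depend on $n$, so the ordinary law of large numbers applies to it.

The proof uses no exponential inequality and no discretization of the parameter space. It also does not use the lower bound on the kernel mass, so the covariates may have any bounded distribution for which the remaining assumptions hold.

### 1.2 Previous work

The closest work is [MWW26], which contains the only earlier proof that we know of. We keep its plan of treating false positives and false negatives separately. The analysis of the weights and the gradient bound that excludes false positives are also due to its authors, and we reprove both. The weights are in the spirit of the adaptive lasso [Zou06]. Variable selection through regularized inverse bandwidths was studied in [WSW17]. Conn and Li [CL19] analyze $K$-fold cross-validation over bandwidth matrices, using Lipschitz continuity in the bandwidth and uniform convergence.

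The individual devices in our treatment of false negatives have precedents. The relation between leave-one-out and in-sample residuals is classical [CW79]. The use of Jensen's inequality in Lemma 3 comes from bounds on the score of a Gaussian mixture [JZ09, SG20], and related logarithmic Lipschitz bounds are known for Gaussian self-attention [KPM21]. Summing the noise within cubes is standard for partitioning estimates [GKKW02]. The bias calculation in Lemma 5 follows the distribution-free theory of kernel regression [GKP84]. Our contribution is to combine these devices so that concentration of the leave-one-out loss is no longer needed.

Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Methodology

### 2.1 Model

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be i.i.d., with $Y_i=m(X_i)+\varepsilon_i$ and with centered errors independent of the covariates. The $p$ covariates label the leaves of a fixed rooted tree with node set $V$, and $T=|V|$.

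Write $\mathrm{le}(v)$ for the leaves at or below $v$, and extend this notation to sets by taking unions. Write $\mathrm{sib}(v)$ for the nodes with the same parent as $v$, including $v$ itself. The aggregated variables are
$$\tilde X_{i,v}=\sum_{j\in \mathrm{le}(v)}X_{ij}.$$
Equivalently, $\tilde X_i=AX_i$, where row $v$ of $A$ is the indicator of $\mathrm{le}(v)$. For $\mathcal I\subseteq V$, let $\tilde X_{i,\mathcal I}$ and $A_{\mathcal I}$ denote the corresponding coordinates and rows.

A node $v$ belongs to the *target aggregation set* $\mathcal I^\star$ if

- (i) $\partial_jm\neq0$ for every $j\in\mathrm{le}(v)$;
- (ii) $\partial_jm=\partial_km$ for every $j,k\in\mathrm{le}(v)$;
- (iii) $\partial_jm\ne\partial_km$ for some $j\in\mathrm{le}(v)$ and $k\in\mathrm{le}(\mathrm{sib}(v))$.

The derivatives are compared as elements of the $L^2$ space whose norm $\|\cdot\|_2$ appears in the weights below. We use $|\cdot|$ for the Euclidean norm of a vector.

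### 2.2 Estimator: KR-TEXAS

For $\gamma\in[0,\infty)^T$, define the kernel and the leave-one-out predictions by
$$K_{ij}=\exp\Big(-\sum_{v}\gamma_v(\tilde X_{i,v}-\tilde X_{j,v})^2\Big),\qquad \hat m_{-i}(\gamma)=\frac{\sum_{j\ne i}K_{ij}Y_j}{\sum_{j\ne i}K_{ij}}.$$
KR-TEXAS minimizes
$$Q_n(\gamma)=L_n(\gamma)+\lambda_n\sum_v\hat w_v\gamma_v,\qquad\text{where}\quad L_n(\gamma)=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_{-i}(\gamma)\big)^2 .$$
It selects the support $\hat{\mathcal I}=\{v:\hat\gamma_v>0\}$ of the minimizer $\hat\gamma$.

#### 2.2.1 Adaptive weights

Given pilot estimators $\widehat{\partial_jm}$ and constants $a_2,b>0$, the weights are
$$\hat w_v=(n^{a_2}C_{v,1})^b+C_{v,2}^{-b}+C_{v,3}^{-b},$$
where
$$
\begin{aligned}
C_{v,1}&=\binom{|\mathrm{le}(v)|}{2}^{-1}\sum_{j,k\in\mathrm{le}(v)}\big\|\widehat{\partial_jm}-\widehat{\partial_km}\big\|_2^2,\\
C_{v,2}&=\frac1{|\mathrm{le}(v)|}\sum_{j\in\mathrm{le}(v)}\big\|\widehat{\partial_jm}\big\|_2^2,\\
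C_{v,3}&=\frac1{|\mathrm{le}(v)|\,|\mathrm{le}(\mathrm{sib}(v))|}\sum_{j\in\mathrm{le}(v)}\ \sum_{k\in\mathrm{le}(\mathrm{sib}(v))}\big\|\widehat{\partial_jm}-\widehat{\partial_km}\big\|_2^2 .
\end{aligned}
$$
We set $C_{v,1}=0$ when $|\mathrm{le}(v)|=1$, and we use the conventions $0^{-b}=\infty$ and $\infty\cdot0=0$.

## 3 Theoretical guarantees

The assumptions are those of [MWW26], with the same numbering, except that the first is weaker.

**Assumption 1.** There is a constant $B$ with $|X_i|<B$ and $|Y_i|<B$.

The original version also bounds the expected kernel mass at every point of the support from below by $c_f\prod_{v:\gamma_v\neq0}\gamma_v^{-1/2}$. We drop this requirement.

**Assumption 2.** The regression function is $\beta$-Hölder for some $\beta>1$.

**Assumption 3.** For constants $a_1,d>0$, we have $\max_j\|\widehat{\partial_jm}-\partial_jm\|_2^2=O_p(n^{-a_1})$ and $\lambda_n\asymp n^{-d}$. Moreover,
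$$(a_2-a_1)b<d<\min(a_1b,\ a_2b).$$

These conditions make the penalty on a node outside $\mathcal I^\star$ larger than any gain that the node can bring.

**Lemma 1.** *Under Assumptions 1–3, the following holds with probability tending to one. Whenever $Q_n(\gamma)<\infty$ and $\gamma_v>0$ for some $v\notin\mathcal I^\star$, replacing $\gamma_v$ by zero strictly decreases $Q_n$.*

To exclude false negatives, one needs a gap in prediction error. Let
$$R(\mathcal I)=\mathbb E\Big[\big(Y_1-\mathbb E(Y_1\mid\tilde X_{1,\mathcal I})\big)^2\Big].$$
Call $\mathcal I$ a *strict non-super-model* if some row of $A_{\mathcal I^\star}$ lies outside the row span of $A_{\mathcal I}$.

**Assumption 4.** There is a $\delta>0$ such that $R(\mathcal I)>R(\mathcal I^\star)+\delta$ for every strict non-super-model $\mathcal I$.

For a constant $C_g>0$, the parameter space is
$$G_n=\big\{\gamma\in[0,\infty)^T:\ |\gamma|_\infty\le C_g\,n^{2/(2\beta+|\gamma|_0)}\big\},$$
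where $|\gamma|_0$ is the size of the support. The upper bound increases when the support shrinks. Hence $G_n$ is closed under setting a coordinate to zero, and it is a finite union of compact boxes. Since $Q_n$ is lower semicontinuous and $Q_n(0)<\infty$, it attains a finite minimum on $G_n$.

**Theorem 1.** *Under Assumptions 1–4, with probability tending to one, every minimizer of $Q_n$ over $G_n$ has support $\mathcal I^\star$. In particular,*
$$P(\hat{\mathcal I}=\mathcal I^\star)\to1 .$$

This contains Theorem 1 of [MWW26]. The pilot estimators may be computed from the same sample as $\hat\gamma$.

## 4 Discussion

Selection consistency needs only a one-sided bound on the loss of an incomplete model, and it needs that bound only up to $o_p(1)$. This is why the passage to the in-sample fit is harmless. Our argument does not give the two-sided rate for $L_n-\mathbb EL_n$ that [MWW26] states as an auxiliary lemma. That rate is not part of the theorem.

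We have taken the tuning parameters to be constants, as the proof in [MWW26] does. They enter only through the two limits in Lemma 2 below, so any weights with those limits are covered. For example, $b$ may depend on $n$ if $b=o(\log n)$ and the inequalities of Assumption 3 hold with a fixed margin, since a positive constant raised to the power $b$ is then $n^{o(1)}$.

The choice $b=\log n$, mentioned in passing in [MWW26], can fail. Take a root with two leaves, $X_i$ uniform on $[0,1]^2$, exact pilots, and $m(x)=cx_1$ with $0<c<e^{-d/2}$. Then $\mathcal I^\star=\{1\}$, but $\lambda_n\hat w_1\ge\lambda_nc^{-2\log n}\to\infty$. By the proof of Lemma 1, node 1 is not selected for any large $n$.

## Appendix A. Proofs of Model Selection Consistency

Assumptions 1–3 are in force throughout. Put $M=\sqrt p\,B$. Every $\tilde X_{i,v}$, every $Y_i$ and every weighted average of the responses lies in $[-M,M]$.

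We use one calculation twice. Let $F=\sum_jW_jY_j$ with $W_j=e^{-q_j}/\sum_ke^{-q_k}$, where the $q_j$ depend smoothly on a parameter. The quotient rule gives $\nabla F=-\sum_jW_j(Y_j-F)\nabla q_j$, and so
$$|\nabla F|\le2M\sum_jW_j|\nabla q_j|.\tag{A.1}$$

**Lemma 2.** *We have $\lambda_n\hat w_v\to_p0$ for $v\in\mathcal I^\star$, and $\lambda_n\hat w_v\to_p\infty$ for $v\notin\mathcal I^\star$.*

*Proof.* Let $c_{v,k}$ be $C_{v,k}$ computed from the true derivatives. Conditions (i)–(iii) together say exactly that $c_{v,1}=0$ and $c_{v,2}c_{v,3}>0$. Each $C_{v,k}^{1/2}$ is a seminorm of the vector of pilots, so $C_{v,k}^{1/2}=c_{v,k}^{1/2}+O_p(n^{-a_1/2})$.

If $v\in\mathcal I^\star$, it follows that $\lambda_n\hat w_v=O_p(n^{(a_2-a_1)b-d}+n^{-d})$. If $c_{v,1}>0$, then $(\lambda_n\hat w_v)^{-1}=O_p(n^{d-a_2b})$. If $c_{v,2}c_{v,3}=0$, then $(\lambda_n\hat w_v)^{-1}=O_p(n^{d-a_1b})$. All these exponents are negative by Assumption 3. ∎

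*Proof of Lemma 1.* By (A.1), $|\partial\hat m_{-i}/\partial\gamma_v|\le2M(2M)^2$, and hence $|\partial L_n/\partial\gamma_v|\le32M^4$. Replacing $\gamma_v$ by zero therefore decreases $Q_n$ by at least $(\lambda_n\hat w_v-32M^4)\gamma_v$. By Lemma 2, with probability tending to one, $\lambda_n\hat w_v>32M^4$ for all $v\notin\mathcal I^\star$. ∎

### A.1 Proof of Theorem 1

We begin with a deterministic lemma about the in-sample fit. For a given $\gamma$, put $z_i=(\sqrt{\gamma_v}\,\tilde X_{i,v})_{v\in V}$, so that $K_{ij}=e^{-|z_i-z_j|^2}$, and let
$$f_i=\frac{\sum_{j=1}^nK_{ij}Y_j}{\sum_{j=1}^nK_{ij}}.$$

**Lemma 3.** *For every $\gamma$ and all $i,k$,*
$$|Y_i-f_i|\le|Y_i-\hat m_{-i}(\gamma)|\qquad\text{and}\qquad|f_i-f_k|\le4M\sqrt{1+\log n}\;|z_i-z_k| .$$

*Proof.* The first inequality holds because $f_i$ is a convex combination of $Y_i$ and $\hat m_{-i}(\gamma)$.

For the second, let $D(z)=\sum_je^{-|z-z_j|^2}$, $W_j(z)=e^{-|z-z_j|^2}/D(z)$ and $f(z)=\sum_jW_j(z)Y_j$, so that $f_i=f(z_i)$. Jensen's inequality for the convex function $u\mapsto e^{u^2}$ gives
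$$\exp\Big[\Big(\sum_jW_j(z)|z-z_j|\Big)^2\Big]\le\sum_jW_j(z)\,e^{|z-z_j|^2}=\frac n{D(z)} .$$
By (A.1), it follows that $|\nabla f(z)|\le4M\sqrt{\log(n/D(z))}$. If $|z_i-z_k|\le1$, then $D\ge e^{-1}$ on the segment from $z_i$ to $z_k$, and we integrate along this segment. If $|z_i-z_k|>1$, the claim follows from $|f_i-f_k|\le2M$. ∎

For the next two lemmas, fix $\mathcal I\subseteq V$ and write
$$s=|\mathcal I|,\qquad Z_i=\tilde X_{i,\mathcal I},\qquad g(Z_i)=\mathbb E(Y_i\mid Z_i),\qquad\xi_i=Y_i-g(Z_i),$$
with $|g|\le M$. Then $|\xi_i|\le2M$, $\mathbb E(\xi_i\mid Z_i)=0$ and $\mathbb E\xi_i^2=R(\mathcal I)$. When $s=0$, we regard $\mathbb R^s$ as a single point.

**Lemma 4.** *Uniformly over all $\gamma\in G_n$ with support $\mathcal I$, we have $L_n(\gamma)\ge R(\mathcal I)-o_p(1)$.*

*Proof.* Partition $[-M,M]^s$ into $N=\lceil n^{1/(s+1)}\rceil^s=o(n)$ cubes of side at most $2Mn^{-1/(s+1)}$. If $Z_i$ and $Z_k$ lie in the same cube, then Lemma 3 and the definition of $G_n$ give
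$$|f_i-f_k|\le\eta_n:=8M^2\sqrt{sC_g(1+\log n)}\;n^{\frac1{2\beta+s}-\frac1{s+1}} .$$
Since $2\beta>1$, we have $\eta_n\to0$.

For a cube $H$, let $S_H=\sum_i\xi_i\mathbf 1\{Z_i\in H\}$. Replacing the values $f_i$ in each occupied cube by one of them shows that
$$\Big|\sum_i\xi_if_i\Big|\le M\sum_H|S_H|+2Mn\eta_n .$$
Also, $(Y_i-\hat m_{-i}(\gamma))^2\ge(Y_i-f_i)^2\ge\xi_i^2+2\xi_i(g(Z_i)-f_i)$, by Lemma 3 and by expanding the square. Therefore
$$L_n(\gamma)\ \ge\ \frac1n\sum_i\big(\xi_i^2+2\xi_ig(Z_i)\big)-\frac{2M}n\sum_H|S_H|-4M\eta_n .$$

The right side does not depend on $\gamma$. Its first term tends to $R(\mathcal I)$ by the law of large numbers. Each $S_H$ is a sum of i.i.d. centered variables, so $\sum_H\mathbb ES_H^2=n\,\mathbb E\xi_1^2\le4M^2n$. By the Cauchy–Schwarz inequality,
$$\frac1n\,\mathbb E\sum_H|S_H|\le2M\sqrt{N/n}\to0 .$$
Hence the second term is $o_p(1)$. ∎

**Lemma 5.** *Let $\gamma^t$ equal $t$ on $\mathcal I$ and zero elsewhere. Then*
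$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\big|L_n(\gamma^t)-R(\mathcal I)\big|=0 .$$

*Proof.* Let $\mu$ be the law of $Z_1$, and set
$$g_t(z)=\frac{\int e^{-t|u-z|^2}g(u)\,\mu(du)}{\int e^{-t|u-z|^2}\,\mu(du)} .$$
For fixed $t$, the law of large numbers, applied conditionally on $Z_1$, gives $\hat m_{-1}(\gamma^t)\to g_t(Z_1)$ almost surely. By exchangeability and bounded convergence,
$$\mathbb E\big|L_n(\gamma^t)-R(\mathcal I)\big|\le4M\,\mathbb E\big|\hat m_{-1}(\gamma^t)-g(Z_1)\big|+\mathbb E\Big|\frac1n\sum_i\xi_i^2-R(\mathcal I)\Big|\ \longrightarrow\ 4M\int|g_t-g|\,d\mu .$$
By bounded convergence again, it suffices to show that $g_t\to g$ $\mu$-almost everywhere.

For $\mu$-almost every $z$, the closed balls $U_r$ of radius $r>0$ about $z$ have positive mass, and
$$\frac1{\mu(U_r)}\int_{U_r}|g-g(z)|\,d\mu\to0\qquad\text{as }r\downarrow0 .$$
This is immediate if $g$ is continuous, as it is when $m$ is a continuous function of the variables in $\mathcal I$. It holds for every finite Borel measure on $\mathbb R^s$ and every integrable $g$ by the Lebesgue–Besicovitch differentiation theorem [EG92, Section 1.7].

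Fix such a $z$ and $\epsilon>0$. Choose $r$ so that these averages are at most $\epsilon$ for all radii up to $2r$. The function $u\mapsto e^{-t|u-z|^2}\mathbf 1\{u\in U_{2r}\}$ is the integral of the indicators of its upper level sets, which are balls about $z$ of radius at most $2r$. So $U_{2r}$ contributes at most $\epsilon$ to $|g_t(z)-g(z)|$, and
$$|g_t(z)-g(z)|\le\epsilon+\frac{2Me^{-4tr^2}}{e^{-tr^2}\mu(U_r)} .$$
Let $t\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 1.*

**No false positives.** The set $G_n$ is closed under setting a coordinate to zero. By Lemma 1, with probability tending to one, the support of every minimizer is contained in $\mathcal I^\star$.

**No false negatives.** If $u$ is a proper ancestor of $v$, then $\mathrm{le}(\mathrm{sib}(v))\subseteq\mathrm{le}(u)$, so (ii) at $u$ contradicts (iii) at $v$. The rows of $A_{\mathcal I^\star}$ therefore have disjoint nonempty supports, and every $\mathcal I\subsetneq\mathcal I^\star$ is a strict non-super-model. Apply Assumption 4 and Lemma 4 to these finitely many sets. With probability tending to one,
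$$L_n(\gamma)\ge R(\mathcal I^\star)+3\delta/4$$
for every $\gamma\in G_n$ whose support is a proper subset of $\mathcal I^\star$.

Now fix $t>0$, and let $\gamma^t$ be as in Lemma 5 with $\mathcal I=\mathcal I^\star$. It belongs to $G_n$ for large $n$. By Lemma 2, its penalty is at most $\delta/4$ with probability tending to one. Outside an event of probability $o(1)$, any minimizer $\hat\gamma$ whose support differs from $\mathcal I^\star$ thus satisfies
$$R(\mathcal I^\star)+3\delta/4\le Q_n(\hat\gamma)\le Q_n(\gamma^t)\le L_n(\gamma^t)+\delta/4 .$$
By Markov's inequality,
$$\limsup_{n\to\infty}P\big(\text{some minimizer has support}\ne\mathcal I^\star\big)\le\frac2\delta\,\limsup_{n\to\infty}\mathbb E\big|L_n(\gamma^t)-R(\mathcal I^\star)\big| .$$
The left side does not depend on $t$, and the right side tends to zero as $t\to\infty$ by Lemma 5. ∎
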